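# SHARP DEPENDENCE ON THE RESOLVENT PARAMETERS IN SYSTEMS OF SPLIT EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a product of equilibrium resolvents can move when each parameter changes by a factor of at most $q=1+\varepsilon$. The initial point lies within distance one of a common solution, and the number of factors is unrestricted. The exact answer is $2$ for monotone bifunctions, $2\sqrt{(q-1)/(q+1)}$ for convex minimization and $2(\sqrt q-1)/(\sqrt q+1)$ for convex quadratic minimization. The same constants are optimal for the iterates of an algorithm of Ugwunnadi and Ali. For one convex function and parameters $s_k$ with $s_k/(s_1+\dots+s_k)$ nonincreasing, we find the dimension-free modulus of continuity up to absolute constants. For constant parameters, arbitrarily many steps and small $\varepsilon$, it has order $\varepsilon\sqrt{\log(1/\varepsilon)}$.

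## 1. Introduction and preliminaries

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$. A bifunction $g:K\times K\to\mathbb R$ is of *monotone type* if it satisfies the conditions of [1]:

- (A1) $g(x,x)=0$;
- (A2) $g(x,y)+g(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$;
- (A4) $g(x,\cdot)$ is convex and lower semicontinuous.

We write $EP(g)=\{p\in K: g(p,y)\ge0\ \forall y\in K\}$. For $s>0$, the resolvent $T_s^gx$ is the unique $z\in K$ with
$$g(z,y)+\tfrac1s\langle y-z,z-x\rangle\ge0,\qquad\forall y\in K.$$

We say that $g$ is of *convex type* if $g(x,y)=\varphi(y)-\varphi(x)$ with $\varphi$ convex and lower semicontinuous. Setting $\varphi=+\infty$ outside $K$, we then have $T_s^g=(I+s\partial\varphi)^{-1}$. If moreover $K=H$ and $\varphi$ is a continuous polynomial of degree at most two, $g$ is of *quadratic type*.

For bifunctions $g_1,\dots,g_M$ and positive parameters $\mathbf s=(s_1,\dots,s_M)$, put
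$$\mathfrak J_{\mathbf s}=T^{g_M}_{s_M}\cdots T^{g_1}_{s_1}.$$
We always write $q=1+\varepsilon$ with $\varepsilon>0$, and call $\mathbf s,\mathbf t$ *$\varepsilon$-close* if $1/q\le t_k/s_k\le q$ for all $k$.

Ugwunnadi and Ali [11] used these products to find a point of
$$\Omega=\{p\in C:\ T_ip=p\ (1\le i\le N),\ \ Ap\in EP(g_k)\ (1\le k\le M)\}.$$
Here the $T_i$ are continuous pseudocontractive self-maps of a closed convex set $C\subset H_1$, the $g_k$ are defined on $K\subset H_2$, and $A:H_1\to H_2$ is bounded and linear. Their algorithm is
$$\begin{cases}y_n=P_C\big(x_n+\lambda A^*(\mathfrak J_{\mathbf s_n}-I)Ax_n\big),\\ z_n=\beta y_n+(1-\beta)T_{[n]r_n}y_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+((1-\delta_n)I-\alpha_n\mu G)z_n.\end{cases}\tag{1.1}$$
The map $T_{[n]r_n}$ is the resolvent of $T_{n\bmod N}$, which is nonexpansive and has the same fixed points [12]. The map $f$ is an $\alpha$-contraction, and $G$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian. The constants satisfy
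$$0<\lambda<\|A\|^{-2},\quad 0<\beta<1,\quad 0<\mu<2\eta/\kappa^2,\quad 0<\gamma\alpha<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.$$

A single resolvent is Lipschitzian under relative changes of its parameter (see [4] and [11, Lemmas 1.4 and 2.1]). In deriving [11, (2.16)], an estimate of this kind is asserted for the whole product, with no dependence on $M$. When $0$ is a common equilibrium, it would give
$$\|\mathfrak J_{\mathbf s}x-\mathfrak J_{q\mathbf s}x\|\le2\varepsilon\|x\|.\tag{1.2}$$
We ask how much of the one-resolvent estimate actually survives composition.

Applying that estimate factor by factor gives a bound that grows like $\sqrt M$; see (1.3). For resolvents of one maximal monotone operator $B$, Kobayashi's inequality ([6], [8, Proposition 14]) bounds $\|\mathfrak J_{\mathbf s}x-\mathfrak J_{\mathbf t}x\|$ by
$$\operatorname{dist}(0,Bx)\Big[\Big(\sum(s_k-t_k)\Big)^2+\sum(s_k^2+t_k^2)\Big]^{1/2}.$$
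For one convex function, Nochetto, Savaré and Verdi [7] obtained optimal-order bounds on the distance from a proximal sequence to the gradient flow. Neither of these last two comparisons tends to zero as $\mathbf t\to\mathbf s$. Recently Sulaver [9] separated monotone bifunctions from convex ones in a different question, namely how fast the parameters of a viscosity method may vanish.

In this paper we compute the best bound that is independent of $M$ for each of the three types (Theorem 2.2), and carry it over to (1.1) (Theorem 2.3). We then treat the proximal point algorithm, where all the bifunctions come from one convex function (Theorem 2.6). We find its worst-case Lipschitz constant for every parameter sequence, and its whole modulus of continuity under a monotonicity condition on the parameters, both up to absolute constants. In particular, (1.2) fails even for one polyhedral function and constant parameters. We know of no earlier sharp estimates for these questions.

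We need two known lemmas.

**Lemma 1.1.** ([2], [4]) *If $g$ is of monotone type, then $T^g_s$ is firmly nonexpansive, its fixed point set is $EP(g)$, and*
$$\|T_s^gx-T_t^gy\|\le\|x-y\|+|1-t/s|\,\|T_s^gx-x\|.$$

Let $\mathbf s,\mathbf t$ be $\varepsilon$-close and let $p$ be a common equilibrium. Put $x_0=y_0=x$, $x_k=T^{g_k}_{s_k}x_{k-1}$ and $y_k=T^{g_k}_{t_k}y_{k-1}$. Firm nonexpansiveness gives $\sum\|x_k-x_{k-1}\|^2\le\|x-p\|^2$, so
$$\|x_M-y_M\|\le\varepsilon\sum_{k=1}^M\|x_k-x_{k-1}\|\le\varepsilon\sqrt M\,\|x-p\|.\tag{1.3}$$

We write $S_k=s_1+\dots+s_k$ and $S_0=0$.

**Lemma 1.2.** (see [3], [8]) *Let $\varphi\ge0$ be convex and lower semicontinuous, with $\varphi(p)=0$ and $\|x_0-p\|\le1$. Let $\xi_k=(x_{k-1}-x_k)/s_k\in\partial\varphi(x_k)$. Then $\varphi(x_k)$ and $\|\xi_k\|$ are nonincreasing, and*
$$\sum_ks_k\varphi(x_k)\le\tfrac12,\qquad\sum_k(S_k^2-S_{k-1}^2)\|\xi_k\|^2\le1.$$

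*Proof.* We have $\langle\xi_{k-1}-\xi_k,\xi_k\rangle\ge0$ and $\varphi(x_{k-1})-\varphi(x_k)\ge s_k\|\xi_k\|^2$, which give the monotonicity statements. Now sum the inequalities
$$\|x_{k-1}-p\|^2-\|x_k-p\|^2\ge2s_k\varphi(x_k)+s_k^2\|\xi_k\|^2$$
and use $\varphi(x_k)\ge\sum_{l>k}s_l\|\xi_l\|^2$. $\square$

## 2. Main results

To the three types we attach the numbers
$$c=0\ \ \text{(monotone)},\qquad c=\frac1q\ \ \text{(convex)},\qquad c=\frac{2\sqrt q}{1+q}\ \ \text{(quadratic)}.\tag{2.1}$$
Each defines a Hilbert norm on $H\times H$:
$$\begin{aligned}\|(u,v)\|_c^2&=\|u\|^2+\|v\|^2-2c\langle u,v\rangle\\&=c\|u-v\|^2+(1-c)(\|u\|^2+\|v\|^2)\ \ge\ \tfrac{1+c}2\|u-v\|^2.\end{aligned}\tag{2.2}$$

**Lemma 2.1.** *Let $g$ be of one of the three types, with $c$ as in (2.1). If $p\in EP(g)$ and $1/q\le t/s\le q$, then*
$$\|(T_s^gx-p,\ T_t^gy-p)\|_c\le\|(x-p,\ y-p)\|_c,\qquad\forall x,y\in H.$$

*Proof.* The monotone case follows from Lemma 1.1. In the other cases we may assume $p=0$ and $\varphi(0)=\min\varphi=0$. Put $u=T^g_sx$ and $v=T^g_ty$. Then $x=u+s\xi$ and $y=v+t\zeta$, with $\xi\in\partial\varphi(u)$ and $\zeta\in\partial\varphi(v)$. It suffices to show that
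$$D:=\langle(s\xi,t\zeta),(u,v)\rangle_c=s\langle\xi,u-cv\rangle+t\langle\zeta,v-cu\rangle\ge0.$$

In the convex case $\langle\xi,u-cv\rangle\ge\varphi(u)-\varphi(cv)\ge\varphi(u)-c\varphi(v)$, and similarly for $\zeta$. Hence $D\ge(s-ct)\varphi(u)+(t-cs)\varphi(v)\ge0$.

In the quadratic case $\varphi(z)=\frac12\|Qz\|^2$ for a bounded operator $Q$, and
$$D=s\|Qu\|^2+t\|Qv\|^2-c(s+t)\langle Qu,Qv\rangle\ge0,$$
because $c(s+t)\le2\sqrt{st}$. $\square$

For each type, let $\omega_M(\varepsilon)$ be the supremum of $\|\mathfrak J_{\mathbf s}x-\mathfrak J_{\mathbf t}x\|$. It is taken over all $H$ and $K$, all $g_1,\dots,g_M$ of that type with a common equilibrium $p$, all $x$ with $\|x-p\|\le1$, and all $\varepsilon$-close $\mathbf s,\mathbf t$. Appending the zero bifunction shows that $\omega_M$ is nondecreasing in $M$. Put $\omega_\infty=\sup_M\omega_M$.

**Theorem 2.2.** *For every $\varepsilon>0$,*
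$$\omega_\infty(\varepsilon)=2\sqrt{\frac{1-c}{1+c}}=\begin{cases}2&\text{for the monotone type},\\[2pt] 2\sqrt{\dfrac{q-1}{q+1}}&\text{for the convex type},\\[8pt] 2\,\dfrac{\sqrt q-1}{\sqrt q+1}&\text{for the quadratic type}.\end{cases}$$
*Each value is approached by examples with $H=K=\mathbb R^2$.*

*Proof.* We have $\|(x-p,x-p)\|_c^2\le2(1-c)$, so the upper bounds follow from Lemma 2.1 and (2.2). For the lower bounds, identify $\mathbb R^2$ with $\mathbb C$ and take $p=0$.

*Monotone type.* For $g(z,y)=\langle iz,y-z\rangle$ we have $T_s^gx=x/(1+is)$. Take $s=\pi/(\varepsilon M)$. As $M\to\infty$, the numbers $(1+is)^{-M}$ and $(1+iqs)^{-M}$ tend to $e^{-i\pi/\varepsilon}$ and $-e^{-i\pi/\varepsilon}$.

For the other types we use the classical device of turning a vector by many projections onto nearby lines (see, for example, [5]). Let $w,b>0$ and $0\le\psi<\psi'<\pi$. For $m\ge2$ put
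$$h=\frac{\psi'-\psi}m,\qquad v_k=b(\cos h)^ke^{i(\psi+kh)},\qquad\nu_k=-ie^{i(\psi+kh)}.$$
For $1\le k\le m$,
$$v_{k-1}-v_k=a_k\nu_k\ \text{ with }a_k>0,\qquad\langle\nu_k,v_k\rangle=0,\qquad\langle\nu_k,w\rangle>0.\tag{2.3}$$
Moreover $v_m\to be^{i\psi'}$ as $m\to\infty$.

*Quadratic type.* Take $w=b=\sqrt q-1$ and $\psi=0$. Set
$$\varphi_k=\tfrac12\langle\nu_k,\cdot\rangle^2,\quad s_k=\frac{a_k}{\sqrt q\,\langle\nu_k,w\rangle},\quad x_k=\frac{\sqrt q\,w+v_k}\varepsilon,\quad y_k=\frac{w+\sqrt q\,v_k}\varepsilon.$$
Then $x_0=y_0=1$. By (2.3), $x_{k-1}-x_k=s_k\nabla\varphi_k(x_k)$ and $y_{k-1}-y_k=qs_k\nabla\varphi_k(y_k)$. Finally, $|x_m-y_m|=|w-v_m|/(\sqrt q+1)$. This tends to the asserted value as $m\to\infty$ and then $\psi'\to\pi$.

*Convex type.* Here $c=1/q$; put $r=\sqrt{(1-c)/(1+c)}$. Let $\mathcal R\subset\mathbb C^2$ be the closure of the set of pairs $(\mathfrak J_{\mathbf s}x,\mathfrak J_{\mathbf t}x)$ arising from $|x|=1$, $\varepsilon$-close parameters and finitely many convex functions minimized at $0$. This set is invariant under interchanging the two entries and under applying one orthogonal map to both. By continuity it is also invariant under a further admissible pair of resolvents. Let
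$$\mathcal R_0=\{(x,y)\in\mathcal R:\|(x,y)\|_c^2=2(1-c)\}.$$
Clearly $(1,1)\in\mathcal R_0$.

Suppose that $(x,y)\in\mathcal R_0$ and $|y|=b\in[r,1]$, and put $w=x-cy$. Then $|w|^2+(1-c^2)b^2=2(1-c)$, so $w\ne0$. After an orthogonal map we have $w>0$ and $y=be^{i\psi}$ with $\psi\in[0,\pi]$.

If $\psi<\psi'<\pi$, use (2.3) with
$$\varphi_k=\max\{\langle\nu_k,\cdot\rangle,0\},\qquad s_k=ca_k,\qquad t_k=a_k.$$
The vector $\nu_k$ is a subgradient of $\varphi_k$ at both $w+cv_k$ and $v_k$. So the $k$th pair of resolvents sends $(w+cv_{k-1},v_{k-1})$ to $(w+cv_k,v_k)$. Passing to the limit,
$$(w+cbe^{i\psi'},\ be^{i\psi'})\in\mathcal R_0,\qquad\psi\le\psi'\le\pi.$$

At $\psi'=\pi$ the first entry has modulus $a=|w-cb|$. If $w\le cb$, then $a\le cb$. Otherwise the entries point in opposite directions, so $a^2+b^2+2cab=2(1+c)r^2$, and $b\ge r$ forces $a\le r$. By continuity we can therefore lower $|x|$ to any value in $[\max\{r,cb\},|x|]$, while keeping $|y|=b$ and staying in $\mathcal R_0$.

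Applying this to each entry in turn, we pass from moduli $(b,b)$ to $(b',b')$, where $b'=\max\{r,cb\}$. Starting from $(1,1)$, we reach moduli $(r,r)$ in finitely many moves. For such a pair, $\|(x,y)\|_c^2=2(1+c)r^2$ forces $y=-x$. Thus $|x-y|=2r$. $\square$

**Theorem 2.3.** *In (1.1), let $g_1,\dots,g_M$ be of one of the three types. Suppose that $\alpha_n,\delta_n\ge0$, $\alpha_n+\delta_n\le1$ and $p\in\Omega$. Let $\{x'_n\}$ be generated from $x_1'=x_1$ by replacing each $\mathbf s_n$ by an $\varepsilon$-close $\mathbf t_n$. Then*
$$\sup_n\|x_n-x_n'\|\le\omega_\infty(\varepsilon)R,\qquad R=\max\Big\{\|x_1-p\|,\ \frac{\|\gamma f(p)-\mu Gp\|}{\tau-\gamma\alpha}\Big\}.$$
*For each type, no smaller constant is valid for all $M$ and all data, even under all the hypotheses of [11, Theorem 2.2].*

*Proof.* Put
$$\mathbf u=(x_n-p,\,x'_n-p),\qquad\mathbf v=\big((I-\mathfrak J_{\mathbf s_n})Ax_n,\ (I-\mathfrak J_{\mathbf t_n})Ax_n'\big),\qquad D_n=\|\mathbf u\|_c.$$
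For the norms (2.2), the operator $\mathbf A=A\oplus A$ has norm at most $\|A\|$ and adjoint $A^*\oplus A^*$. Lemma 2.1 gives $\|\mathbf{Au}-\mathbf v\|_c\le\|\mathbf{Au}\|_c$, that is, $2\langle\mathbf{Au},\mathbf v\rangle_c\ge\|\mathbf v\|_c^2$. Hence
$$\|\mathbf u-\lambda\mathbf A^*\mathbf v\|_c^2\le D_n^2-\lambda(1-\lambda\|A\|^2)\|\mathbf v\|_c^2\le D_n^2.$$

By the second form of (2.2), every $\ell$-Lipschitzian map $U$ satisfies
$$\|(Ux-Up,Uy-Up)\|_c\le\ell\,\|(x-p,y-p)\|_c.$$
It follows that $\|(z_n-p,z_n'-p)\|_c\le D_n$. The map $(1-\delta_n-\alpha_n)I+\alpha_n(I-\mu G)$ is $(1-\delta_n-\alpha_n\tau)$-Lipschitzian, so the last line of (1.1) gives
$$D_{n+1}\le(1-\alpha_n(\tau-\gamma\alpha))D_n+\alpha_n\sqrt{2(1-c)}\,\|\gamma f(p)-\mu Gp\|.$$
By induction $D_n\le\sqrt{2(1-c)}\,R$, and (2.2) yields the estimate.

For optimality, take the planar examples of Theorem 2.2, with parameters independent of $n$. Let $C=\mathbb R^2$, $N=1$, $A=G=T_1=I$, $f=0$ and $p=0$. Then $R=1$ and
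$$x_2-x_2'=(1-\delta_1-\mu\alpha_1)\lambda\,(\mathfrak J_{\mathbf s}x_1-\mathfrak J_{\mathbf t}x_1).$$
Now let $\lambda\to1$ and $\alpha_1,\delta_1\to0$. $\square$

We turn to the case where all the $g_k$ come from one convex function. The following construction gives the lower bounds. As in the interpolation method of [10], the function is a maximum of affine functions fitted to prescribed points.

**Lemma 2.4.** *Let $L\ge4$, $0<\theta\le1$ and $\varepsilon L\le\theta/128$. Suppose that an initial segment of $\{1,\dots,M\}$ is divided into consecutive blocks $I_1,\dots,I_L$, and put $\sigma_j=\sum_{k\in I_j}s_k$. Assume that $\sigma_{j+1}\ge16\sigma_j$ for $j<L$, and that the first parameter of each $I_j$ is at least $\theta\sigma_j$.*

*Then there are a polyhedral convex $(2/\sigma_1)$-Lipschitzian function $\varphi$ on $\mathbb R^{2L+3}$, a minimizer $p$, and a point $x$ with $\|x-p\|\ge1$, such that*
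$$\|\mathfrak J_{\mathbf s}x-\mathfrak J_{q\mathbf s}x\|\ge\frac{\varepsilon\sqrt L}{12}\,\|x-p\|.$$
*These data do not depend on the number or the values of the parameters after $I_L$.*

*Proof.* **Step 1: two polygons.** Put $\rho=1-1/(3L)$. Since the Gaussian kernel is positive definite, there are vectors $e_0,\dots,e_L$ with $\langle e_i,e_j\rangle=\frac{3L}2\rho^{(i-j)^2}$. Their differences $v_j=e_j-e_{j-1}$ satisfy
$$\|v_j\|=1,\qquad\langle v_j,e_j\rangle=\tfrac12,\qquad\langle v_i,e_j\rangle\ge0\quad(j\ge i),$$
$$\chi:=\langle v_j,v_{j+1}\rangle=\tfrac12(\rho+\rho^2+\rho^3-1)\in[1-1/L,\,1].$$

Choose orthonormal vectors $h_1,\dots,h_{L+2}$ orthogonal to all the $e_j$, and define
$$z_j=h_j+h_{j+1},\quad Z_j=z_1+\dots+z_j,\quad P_j=e_j+Z_j,\quad n_j=P_j-P_{j-1}=v_j+z_j.$$
Let $x=P_0=e_0$ and $p=Z_{L+1}$. Direct calculation gives
$$\|n_j\|^2=3,\qquad\langle n_j,n_{j+1}\rangle=1+\chi,\qquad|\langle n_i,n_j\rangle|\le1\quad(|i-j|\ge2),$$
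$$\langle n_i,P_j-P_i\rangle\ge\tfrac12\quad(j>i),\qquad\langle n_i,p-P_i\rangle=\tfrac12,\tag{2.4}$$
$$\|P_i-P_j\|^2\le7L,\qquad1\le\|P_j-p\|^2\le6L.$$

For the second polygon, put $a_j=1+\chi+\dots+\chi^{j-1}$ and
$$d_j=\varepsilon(a_jv_j+Z_j),\qquad Q_j=P_j+d_j,\qquad w_j=\frac\varepsilon q\,a_{j-1}(v_{j-1}-\chi v_j),$$
with $d_0=w_1=0$. Since $a_j=1+\chi a_{j-1}$,
$$Q_j-Q_{j-1}=q(n_j-w_j),\qquad w_j\perp n_j,\qquad w_j\perp d_j.\tag{2.5}$$
Also $\|d_j\|\le\sqrt2\,\varepsilon L$ and $\|w_j\|\le\varepsilon\sqrt{2L}$. Bernoulli's inequality gives $a_L\ge(L+1)/2$.

**Step 2: the function.** Put $\Delta=\theta/8$ and
$$b_L=\frac\Delta{\sigma_L},\qquad b_j=b_{j+1}+\frac3{\sigma_{j+1}}+\frac\Delta{\sigma_j}.$$
Backward induction gives $\Delta\le\sigma_jb_j\le\frac13$. Define
$$\ell_j(u)=b_j+\frac{\langle n_j,P_j-u\rangle}{\sigma_j},\qquad\ell_j'(u)=b_j+\frac{\langle n_j-w_j,P_j-u\rangle}{\sigma_j},$$
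$$\varphi=\max\{0,\ell_1,\ell_1',\dots,\ell_L,\ell_L'\}.$$
This function is $(2/\sigma_1)$-Lipschitzian.

Consider a point $u=P_{j-1}+rn_j$, where $\theta\le r\le1$ if $j<L$, and $\theta\le r\le1+\Delta/3$ if $j=L$. Then $\ell_j(u)=b_j+3(1-r)/\sigma_j\ge0$. We claim that
$$\ell_j(u)-\ell_i(u)\ge\Delta/\sigma_{\min\{i,j\}},\qquad i\ne j.\tag{2.6}$$
If $i>j$, then $P_i-u=(1-r)n_j+n_{j+1}+\dots+n_i$, so
$$\ell_i(u)\le b_i+\sum_{l=j+1}^i\frac3{\sigma_l}+\frac{3(1-r)}{\sigma_j}\le\ell_j(u)-\frac\Delta{\sigma_j}.$$
If $i=j-1$, then
$$\ell_j(u)-\ell_i(u)=\frac{r(1+\chi)-\Delta}{\sigma_i}-\frac{3r}{\sigma_j}\ge\frac{13r/16-\Delta}{\sigma_i}\ge\frac\Delta{\sigma_i}.$$
If $i\le j-2$, then (2.4) gives $\langle n_i,u-P_i\rangle\ge\frac12-\frac\Delta3\ge\frac{11}{24}$. Hence $\sigma_i\ell_i(u)\le-\frac18\le-\Delta$. This proves (2.6).

Now let $\|u'-u\|\le\sqrt2\,\varepsilon L$. Then $\|u'-P_i\|\le\sqrt{8L}$ for all $i$. So both $\ell_i(u')$ and $\ell_i'(u')$ differ from $\ell_i(u)$ by at most
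$$(\sqrt6+4)\varepsilon L/\sigma_i\le\Delta/(2\sigma_i).$$
By (2.6),
$$\varphi(u')=\max\{0,\ell_j(u'),\ell_j'(u')\},\tag{2.7}$$
and $\ell_j(u'),\ell_j'(u')>0$ when $r\le1$.

At $p$, (2.4) gives $\sigma_i\ell_i(p)\le-\frac16$, and so $\sigma_i\ell_i'(p)\le-\frac16+4\varepsilon L<0$. Thus $\varphi(p)=0=\min\varphi$.

**Step 3: the proximal sequences.** For $k\in I_j$ put $r=(S_k-\sigma_1-\dots-\sigma_{j-1})/\sigma_j\in[\theta,1]$ and
$$x_k=P_j-(1-r)n_j,\qquad y_k=Q_j-(1-r)q(n_j-w_j).$$
Since $y_k-x_k=(1-r)d_{j-1}+rd_j$, formula (2.7) applies at both points. By (2.5), the function $\sigma_j(\ell'_j-\ell_j)=\langle w_j,\cdot-P_j\rangle$ vanishes at $x_k$ and equals $(1-r)q\|w_j\|^2\ge0$ at $y_k$. So $\ell_j$ is active at $x_k$ and $\ell_j'$ is active at $y_k$. With $x_0=y_0=x$, we obtain
$$\frac{x_{k-1}-x_k}{s_k}=-\frac{n_j}{\sigma_j}\in\partial\varphi(x_k),\qquad\frac{y_{k-1}-y_k}{qs_k}=-\frac{n_j-w_j}{\sigma_j}\in\partial\varphi(y_k).$$
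These are therefore the proximal sequences for $\mathbf s$ and $q\mathbf s$. At the end of $I_L$ they reach $P_L$ and $Q_L$.

Since $\langle n_L,d_L\rangle\ge0$, we have $0<\ell_L(Q_L)\le\ell_L(P_L)=\Delta/\sigma_L$. Consider the two segments that leave $P_L$ and $Q_L$ in the direction $n_L$ and end on $\{\ell_L=0\}$. By (2.5) and (2.7), $\varphi=\ell_L=\ell_L'$ on them. At their far ends both $0$ and $-n_L/\sigma_L$ are subgradients. Any remaining proximal steps thus stay on these segments, and $y_M-x_M\in d_L+\mathbb Rn_L$.

The vector $2v_L-z_L$ is orthogonal to $n_L$ and has norm $\sqrt6$. Consequently
$$\sqrt6\,\|y_M-x_M\|\ge\langle d_L,2v_L-z_L\rangle=\varepsilon(2a_L-3)\ge\varepsilon L/2.$$
As $\|x-p\|\le\sqrt{6L}$, the lemma follows. $\square$

The next lemma limits the effect of steps that are small compared with the elapsed time. Inequality (2.8) in its proof is the interpolation estimate of [7]. We combine it with a change of time that amplifies the perturbation.

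**Lemma 2.5.** *Let all the $g_k$ come from one convex function with a minimizer $p$, and let $\|x-p\|\le1$. Let $\mathbf s,\mathbf t$ be $\varepsilon$-close and $1\le n<M$. Suppose that $t_k=s_k$ for $k\le n$ and $s_k\le\theta S_{k-1}$ for $k>n$, where $\varepsilon+\theta\le\frac12$. Then*
$$\|\mathfrak J_{\mathbf s}x-\mathfrak J_{\mathbf t}x\|^2\le10\,\varepsilon(\varepsilon+\theta).$$

*Proof.* Assume $\min\varphi=0$, and extend $\mathbf s$ by $s_k=s_M$ for $k>M$. Let $x_k,y_k$ be the two proximal sequences, and let $\xi_k$ be as in Lemma 1.2.

On $[S_n,\infty)$, let $X$ and $\Phi$ be the piecewise affine functions with $X(S_k)=x_k$ and $\Phi(S_k)=\varphi(x_k)$. On $J=[S_n,S_M]$, define $Y$ and $\Psi$ likewise by $Y(S_k)=y_k$ and $\Psi(S_k)=\varphi(y_k)$. By convexity, $\varphi(X)\le\Phi$ and $\varphi(Y)\le\Psi$. Let $a,\bar\Phi,\bar\Psi$ be the step functions equal to $t_k/s_k,\varphi(x_k),\varphi(y_k)$ on $(S_{k-1},S_k)$.

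For $u\in(S_{k-1},S_k)$ with $k>n$, and for $v\in K$, the subgradient inequalities give
$$\langle X'(u),X(u)-v\rangle\le\varphi(v)-\varphi(x_k)-(S_k-u)\|\xi_k\|^2,$$
$$\Phi(u)\le\varphi(x_k)+(S_k-u)\langle\xi_{k-1},\xi_k\rangle.$$
Hence
$$\langle X',X-v\rangle\le\varphi(v)-\Phi+E,\qquad E(u)=\tfrac12(S_k-u)(\|\xi_{k-1}\|^2-\|\xi_k\|^2)\ge0.\tag{2.8}$$
Summation by parts and Lemma 1.2 give
$$\int_{S_n}^\infty E\le\frac{\theta^2}4\sum_{k\ge2}S_{k-1}^2(\|\xi_{k-1}\|^2-\|\xi_k\|^2)\le\frac{\theta^2}4.$$
For $k>n$ we have $t_k\le q^2\theta(t_1+\dots+t_{k-1})$. The same argument for $\mathbf t$, followed by a change of variable, gives
$$\langle Y',Y-v\rangle\le a(\varphi(v)-\Psi)+\tilde E,\qquad\int_J\tilde E\le\frac{q^4\theta^2}4.$$
Since $q\le\frac32$, the two error integrals have sum at most $2\theta^2$.

Put $b=\varepsilon+\theta$ and $h(u)=u+\frac b\varepsilon\int_{S_n}^u(a-1)$. Then $|h'-1|\le b$ and $h'-a=\frac\theta\varepsilon(a-1)$. Almost everywhere on $J$,
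$$\frac12\frac d{du}\|X\circ h-Y\|^2\le-\frac\theta\varepsilon(a-1)(\Phi\circ h-\Psi)+h'\,(E\circ h)+\tilde E.$$
Since $X\circ h=Y$ at $S_n$, integration yields
$$\int_J(a-1)(\Phi\circ h-\Psi)\le2\varepsilon\theta.\tag{2.9}$$

On the other hand, the subgradient inequalities at $x_k$ and $y_k$ give
$$\tfrac12\|x_k-y_k\|^2-\tfrac12\|x_{k-1}-y_{k-1}\|^2\le(t_k-s_k)(\varphi(x_k)-\varphi(y_k)).$$
Summing over $n<k\le M$,
$$\tfrac12\|x_M-y_M\|^2\le\int_J(a-1)(\bar\Phi-\bar\Psi).\tag{2.10}$$

It remains to compare the integrals in (2.9) and (2.10). Summation by parts and Lemma 1.2 give
$$\int_{S_n}^\infty|\Phi-\bar\Phi|\le\frac\theta2\sum_{k\ge2}S_{k-1}(\varphi(x_{k-1})-\varphi(x_k))\le\frac\theta4.$$
Similarly $\int_J|\Psi-\bar\Psi|\le q\theta/4$. The function $\Phi$ is nonincreasing, and both $u$ and $h(u)$ lie between $S_n+(1-b)(u-S_n)$ and $S_n+(1+b)(u-S_n)$. Therefore
$$\int_J|\Phi\circ h-\Phi|\le\Big(\frac1{1-b}-\frac1{1+b}\Big)\int_{S_n}^\infty\Phi\le\frac{8b}3\Big(\frac12+\frac\theta4\Big)\le2b.$$
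Since $|a-1|\le\varepsilon$, we conclude that $\frac12\|x_M-y_M\|^2\le2\varepsilon\theta+\varepsilon\theta+2\varepsilon b\le5\varepsilon b$. $\square$

For fixed $\mathbf s$, let $\omega(\mathbf s,\varepsilon)$ be the supremum of $\|\mathfrak J_{\mathbf s}x-\mathfrak J_{\mathbf t}x\|$ when all the $g_k$ come from one convex function. It is taken over all $H$ and $K$, all such functions with a minimizer $p$, all $x$ with $\|x-p\|\le1$, and all $\mathbf t$ that are $\varepsilon$-close to $\mathbf s$. Put
$$\theta_k=s_k/S_k,\qquad\Lambda_n=\theta_1+\dots+\theta_n\ge1.$$

**Theorem 2.6.** *Let $\mathbf s=(s_1,\dots,s_M)$ be positive.*

(i) *For every $\varepsilon>0$ we have $\omega(\mathbf s,\varepsilon)\le\varepsilon\sqrt{\Lambda_M}$. For all sufficiently small $\varepsilon$, depending on $\mathbf s$, we have $\omega(\mathbf s,\varepsilon)\ge\varepsilon\sqrt{\Lambda_M}/24$.*

(ii) *Suppose that $\theta_k$ is nonincreasing and $0<\varepsilon\le1$. With $n=\min\{M,\lfloor1/\varepsilon\rfloor\}$,*
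$$\frac{\varepsilon\sqrt{\Lambda_n}}{5000}\le\omega(\mathbf s,\varepsilon)\le7\,\varepsilon\sqrt{\Lambda_n}.$$

*The lower bounds hold with $\mathbf t=q\mathbf s$ and polyhedral functions on Euclidean spaces of suitable dimension.*

*Proof.* **Upper bounds.** By the Cauchy–Schwarz inequality and Lemma 1.2,
$$\sum_{k\le M}s_k\|\xi_k\|\le\sqrt{\Lambda_M}\Big(\sum_{k\le M}s_kS_k\|\xi_k\|^2\Big)^{1/2}\le\sqrt{\Lambda_M}.$$
With (1.3), this gives the upper bound in (i), and also that in (ii) when $n=M$.

Let $n<M$, so that $n\ge1/(2\varepsilon)$. If $\varepsilon\Lambda_n\ge\frac1{10}$, Theorem 2.2 gives $\omega(\mathbf s,\varepsilon)\le\sqrt{2\varepsilon}\le\sqrt{20}\,\varepsilon\sqrt{\Lambda_n}$. Otherwise, for $k>n$,
$$\theta_k\le\frac{\Lambda_n}n\le2\varepsilon\Lambda_n<\frac15,\qquad\frac{s_k}{S_{k-1}}=\frac{\theta_k}{1-\theta_k}\le\theta:=\frac52\varepsilon\Lambda_n.$$
Moreover $\varepsilon+\theta\le\frac72\varepsilon\Lambda_n<\frac12$.

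Put $\mathbf t'=(s_1,\dots,s_n,t_{n+1},\dots,t_M)$. Lemma 2.5 gives $\|\mathfrak J_{\mathbf s}x-\mathfrak J_{\mathbf t'}x\|\le\sqrt{35}\,\varepsilon\sqrt{\Lambda_n}$. The bound in (i) for the first $n$ steps, together with nonexpansiveness, gives $\|\mathfrak J_{\mathbf t'}x-\mathfrak J_{\mathbf t}x\|\le\varepsilon\sqrt{\Lambda_n}$. Adding these proves the upper bound in (ii).

**Lower bounds.** The function $|u|/(qS_M)$ on $\mathbb R$, with $x=1$, shows that
$$\omega(\mathbf s,\varepsilon)\ge\varepsilon/q\ge\varepsilon/2,\qquad0<\varepsilon\le1.\tag{2.11}$$

Let $I_1=\{1\}$. As long as possible, let $I_{j+1}$ be the shortest run of indices following $I_j$ whose parameters have sum at least $16\sigma_j$. A run $k,\dots,l$ that has not yet reached this sum satisfies $S_l<17S_{k-1}$, so
$$\theta_k+\dots+\theta_l\le\log(S_l/S_{k-1})<3.$$
Thus $I_1$ contributes $1$ to $\Lambda_m$, every other complete block less than $4$, and an incomplete block less than $3$. Hence $\{1,\dots,m\}$ contains at least $\Lambda_m/4$ complete blocks.

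For (i), apply Lemma 2.4 to all the complete blocks if $\Lambda_M\ge16$, and use (2.11) otherwise.

For (ii), let $m\le n$ be the last index with $\theta_m\ge\varepsilon\Lambda_n/2$. It exists because $\theta_1=1\ge\varepsilon\Lambda_n$. Since $n\varepsilon\le1$, we have $\Lambda_m\ge\Lambda_n/2$. So $\{1,\dots,m\}$ contains at least $\Lambda_n/8$ complete blocks.

If such a block is $I_j=\{k,\dots,l\}$ with $l>k$, then $S_{l-1}<17S_{k-1}$. Since $\theta_l\le\theta_k$, also $S_l/S_{l-1}\le S_k/S_{k-1}<17$. Hence $\sigma_j\le289S_k$, and
$$s_k\ge\frac{\varepsilon\Lambda_n}{578}\,\sigma_j.$$
This inequality is trivial for a block with one index.

Put $L=\lfloor10^{-5}\Lambda_n\rfloor$. If $L\ge4$, apply Lemma 2.4 to the first $L$ blocks with $\theta=\varepsilon\Lambda_n/578$. If $L<4$, use (2.11). In both cases we obtain the stated bound. $\square$

Below, $\asymp$ means equality up to positive constant factors.

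**Corollary 2.7.** *For $M\ge1$ and $0<\varepsilon\le1$, with absolute constants,*
$$\omega_M(\varepsilon)\asymp\begin{cases}\min\{\varepsilon\sqrt M,\ 1\}&\text{for the monotone type},\\ \min\{\varepsilon\sqrt M,\ \sqrt\varepsilon\}&\text{for the convex type},\\ \varepsilon&\text{for the quadratic type}.\end{cases}$$

*Proof.* The upper bounds follow from (1.3) and Theorem 2.2.

For the monotone type, consider $(1+is)^{-M}$ and $(1+it)^{-M}$ with $0<t=qs\le M^{-1/2}$. Both have modulus at least $e^{-1/2}$. Their arguments differ by $M(\arctan t-\arctan s)$, which is at least $\varepsilon\sqrt M/4$ when $t=M^{-1/2}$. By continuity this difference can be made equal to $\min\{1,\varepsilon\sqrt M/4\}$.

For the convex type, apply Theorem 2.6(ii) to $s_k=2^k$, for which $\Lambda_n\ge n/2$.

For the quadratic type, one step for $u^2/2$ with $x=s=1$ and $t=q$ gives a distance of at least $\varepsilon/6$. $\square$

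**Corollary 2.8.** *Let $s_k>0$ and $\sum s_k=\infty$. There are a Lipschitzian convex function on $\ell^2$ and an initial point with the following properties. For every $a>0$, the proximal sequence with parameters $as_k$ converges in norm to a minimizer $z(a)$, and*
$$\limsup_{\varepsilon\downarrow0}\frac{\|z(1+\varepsilon)-z(1)\|}\varepsilon=\infty.$$

*Proof.* The procedure in the proof of Theorem 2.6 now produces infinitely many blocks. For each $i\ge1$, apply Lemma 2.4 with $L=16^i$ and a sufficiently small $\varepsilon_i$. Translate the minimizer to $0$, and rescale by $\varphi\mapsto r^2\varphi(\cdot/r)$ so that the initial point $x^i$ has norm $2^{-i}$. The resulting function $\varphi_i\ge0$ vanishes at $0$ and is $(2^{1-i}/s_1)$-Lipschitzian.

On the Hilbert sum of these spaces, $\varphi(u)=\sum_i\varphi_i(u_i)$ is convex and Lipschitzian, and its resolvents act componentwise. Start from $(x^i)_i$. Each component of the proximal sequence lies in a finite-dimensional space, is Fejér monotone with respect to the minimizers, and is minimizing by Lemma 1.2. Hence it converges to a minimizer. The $i$th component has norm at most $2^{-i}$, so the whole sequence converges in norm. Finally, the $i$th component gives $\|z(1+\varepsilon_i)-z(1)\|\ge2^i\varepsilon_i/12$. $\square$

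**Remark 2.9.** Inequality (1.2) holds for the quadratic type by Theorem 2.2. By Theorem 2.6 it fails, with any constant in place of $2$, already for one convex function and constant parameters. The limit relation [11, (2.16)] is not affected, since $M$ is fixed there and (1.3) suffices.

### 2.1. Numerical example

Suppose that every parameter in (1.1) is known up to a factor $q=1.01$. Theorem 2.3 gives the following optimal bounds for $\sup_n\|x_n-x_n'\|/R$.

| Type | Optimal bound |
|---|---|
| monotone | $2$ |
| convex | $0.1410\ldots$ |
| quadratic | $0.004975\ldots$ |

For one convex function, the hypothesis of Theorem 2.6(ii) holds whenever $s_k$ or $s_{k+1}/s_k$ is nonincreasing. As $\varepsilon\to0$ we obtain the following orders, with constants depending on $a$ or $b$.

| $s_k$ | Order of $\Lambda_n$ | Order of $\sup_M\omega(\mathbf s,\varepsilon)$ |
|---|---|---|
| $1/k$ | $\log\log n$ | $\varepsilon\sqrt{\log\log(1/\varepsilon)}$ |
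| $k^a$, $a>-1$ | $\log n$ | $\varepsilon\sqrt{\log(1/\varepsilon)}$ |
| $\exp(k^b)$, $0<b\le1$ | $n^b$ | $\varepsilon^{1-b/2}$ |

Thus every Hölder exponent in $[\frac12,1)$ is the sharp one for some parameter sequence.
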